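Claude

*Autonomous unpublished manuscript*

UDC 519.21

# The limits of ideal de-noising in redundant dictionaries under dependent φ-sub-Gaussian noise

Donoho and Johnstone showed that in Gaussian noise the ideal risk over $M$ vectors is attainable up to a factor of order $\log M$. Troshki proposed an extension to φ-sub-Gaussian noise, with a higher power of $\log M$. We determine how far such an extension can go when every one-dimensional projection of the noise is φ-sub-Gaussian and independence is not assumed. If $\varphi(x)/x^2$ is non-decreasing and bounded away from zero, then a power of $\log M$ is attainable in all dictionaries if and only if $\varphi(x)=O(x^2\log^b x)$ for some $b$. For Weibull-type tails of any index $1<\alpha<2$ and large $n$, there are a union of two orthonormal bases of $\mathbb R^n$ and a white noise for which every estimator loses the factor $\exp\{c_\alpha(\log n)^{1/3}\}$ against the best-subset oracle. The same loss occurs against the best-basis oracle in libraries whose bases are arbitrarily close to orthonormal. The construction also gives a sparse model in Gaussian noise where the Lasso, over any fixed dictionary of polynomial size, is worse than subset selection by a power of $n$.

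Keywords: signal de-noising, φ-sub-Gaussian vector, oracle inequality, Weibull tails, subset convolution, Lasso.

## Introduction

Suppose that we observe $y=s+z$, where $s\in\mathbb R^n$ is a signal and $z$ is noise of level $\tau$. Let $\mathcal D$ be a dictionary, that is, a set of $M$ vectors, such as all the vectors in a library of bases. An oracle that knows $s$ can choose the best subset of $\mathcal D$, and its risk is denoted by $\mathcal R(s,\mathcal D)$. Ideal de-noising asks for an estimator $\hat s$ such that, with high probability,

$$\|\hat s-s\|^2\leqslant C(\log M)^B\big(\tau^2+\mathcal R(s,\mathcal D)\big).\tag{1}$$

The value of (1) lies in the fact that it assumes nothing about the geometry of $\mathcal D$.

For Gaussian noise (1) holds with $B=1$. See [1] for libraries of orthonormal bases and [4], [5] for dictionaries. Strictly sub-Gaussian noise is treated in [2], and wavelet thresholding in non-Gaussian noise in [6].

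Troshki [3] considers independent coordinates from the space $Sub_\varphi(\Omega)$, and states an oracle inequality with $B=2/\alpha$ for Weibull-type tails of index $1<\alpha<2$. The proof there treats the coordinates of the noise in a rotated basis as independent, which in general they are not. What does survive a rotation is that every projection $\langle u,z\rangle$ is φ-sub-Gaussian. For quadratic φ this property alone implies (1).

We find the functions φ for which it still does, among those with $\varphi(x)/x^2$ non-decreasing and bounded away from zero. The condition is $\varphi(x)=O(x^2\log^b x)$ (Theorem 3). Sufficiency follows by the method of [1], and the new part is necessity. In particular, for every index $1<\alpha<2$, no estimator satisfies (1) with any fixed $B$, even when the law of the noise is known (Theorem 2). The failure occurs for a union of two orthonormal bases. It also occurs for the best-basis oracle in a library of nearly orthonormal bases. Our noise has uncorrelated but dependent coordinates.

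The key step is Theorem 1. It gives a sum of $k$ random vectors, each taking few values, whose projections have sub-Gaussian moments up to a very high order and whose squared length is much larger than $k$. The cancellations needed for this come from the fast subset convolution identity of Björklund, Husfeldt, Kaski and Koivisto [11].

Theorem 1 also has a consequence for Gaussian noise. The Lasso in the original dictionary can be much worse than subset selection [8], and in random-design regression a change of basis does not always help [9]. Kelner, Koehler, Meka and Rohatgi [10] propose to enlarge the dictionary and study how many vectors are needed. Theorem 4 exhibits a model in which the Lasso over every dictionary of polynomial size, with any weights fixed in advance, loses a power of $n$. We know of no earlier bound of this kind.

## 1 Basic definitions and auxiliary results

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, and $|J|$ for the cardinality of a set. The orthogonal projection on the span of $S$ is $P_S$.

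**Definition 1.** ([7]) An N-function is a continuous even convex function φ, positive away from zero, such that $\varphi(x)/x\to0$ as $x\to0$ and $\varphi(x)/x\to\infty$ as $x\to\infty$.

**Condition H.** The function $\omega(x)=\varphi(x)/x^2$ is non-decreasing on $(0,\infty)$, and $\omega_0=\lim_{x\to0}\omega(x)>0$.

**Definition 2.** For a random vector $z$ in $\mathbb R^n$ we write $\tau_\varphi(z)\leqslant\tau$ if

$$\mathrm E\exp\{\lambda\langle u,z\rangle\}\leqslant\exp\{\varphi(\tau\lambda)\}$$

for all $\lambda\in\mathbb R$ and all unit vectors $u$. In the terminology of [7], each $\langle u,z\rangle$ has norm at most τ in $Sub_\varphi(\Omega)$.

**Remark 1.** Under Condition H we have $\sum_i\varphi(\tau\lambda u_i)\leqslant\varphi(\tau\lambda)$ for a unit vector $u$. Hence independent coordinates of norm at most τ satisfy Definition 2.

**Example 1.** For $p>2$ the function $\varphi_p(x)=\max(x^2,|x|^p)/p$ satisfies Condition H. It is the function used in [3] for heavy tails. With $\alpha=p/(p-1)$, the bound $\tau_{\varphi_p}(z)\leqslant\tau$ gives

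$$P\{|\langle u,z\rangle|>\tau t\}\leqslant2\exp\{-t^\alpha/\alpha\},\qquad t\geqslant1.$$

The next inequality is standard.

**Lemma 1.** *Let $\varepsilon_j$ be independent symmetric signs, let $y_j$ be finitely many vectors, and put $\Gamma=\sum y_jy_j^T$. For every integer $r\geqslant1$,*

$$\Big(\mathrm E\Big\|\sum\varepsilon_jy_j\Big\|^{2r}\Big)^{1/r}\leqslant\operatorname{tr}\Gamma+2r\|\Gamma\|.$$

*Proof.* Expanding the power shows that an even moment of a scalar sum does not decrease when the signs are replaced by standard Gaussian variables. The same is true for vectors, since $\|y\|^{2r}$ is a constant multiple of the spherical average of $\langle y,u\rangle^{2r}$.

In the Gaussian case the squared norm has the law of $Y=\sum\lambda_ig_i^2$, where $\lambda_i$ are the eigenvalues of Γ. Gaussian integration by parts gives $\mathrm EY^r\leqslant(\operatorname{tr}\Gamma+2(r-1)\|\Gamma\|)\,\mathrm EY^{r-1}$, and induction finishes the proof. □

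**Lemma 2.** ([12]) *Let $\varepsilon_j$ be independent symmetric signs and let $C_j$ be fixed $n_1\times n_2$ matrices. If $\|\sum C_jC_j^T\|\leqslant v$ and $\|\sum C_j^TC_j\|\leqslant v$, then for $t>0$*

$$P\Big\{\Big\|\sum\varepsilon_jC_j\Big\|\geqslant t\Big\}\leqslant(n_1+n_2)\exp\{-t^2/(2v)\}.$$

**Definition 3.** Let $W$ be a matrix with columns $w_1,\dots,w_L\in\mathbb R^n$. The Lasso estimator is $\hat s_W=W\hat\theta$, where $\hat\theta$ minimizes $\frac12\|y-W\theta\|^2+\|\theta\|_1$.

The columns may have any lengths, so this definition includes any fixed positive tuning parameter and weights.

**Lemma 3.** ([13]) *The residual $y-\hat s_W$ is the projection of $y$ on the polyhedron $\{x:\max_j|\langle w_j,x\rangle|\leqslant1\}$. Let $F$ be the span of the columns with $|\langle w_j,y-\hat s_W\rangle|=1$. Then $\hat s_W\in F$ and $\|\hat\theta\|_1=\langle\hat s_W,y-\hat s_W\rangle$. If $y=s+g$ with $g$ standard Gaussian, then*

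$$\mathrm E\langle\hat s_W,g\rangle=\mathrm E\dim F.$$

## 2 Main results

Fix an integer $q\geqslant50$ and let $Q$ be a $q\times q$ array of points. A *transversal* is a subset of $Q$ with exactly one point in each row. Put $D=(q/2)^q$. Call a subset of $Q$ *light* if it contains at most $11D$ transversals.

For a transversal $I$ define a matrix $B_I$ whose rows and columns are indexed by the subsets of $Q$. Its $(J,J')$ entry is $D^{-1/2}$ if $J$ is the disjoint union of $J'$ and $I$, and both $J$ and $Q\setminus J'$ are light. All other entries are zero.

**Lemma 4.** *The matrices $B_I$ have the following properties:*

*a) $\|\sum_IB_IB_I^T\|\leqslant11$ and $\|\sum_IB_I^TB_I\|\leqslant11$;*

*b) $\sum_I\|B_I\|_{HS}^2\geqslant2^{q^2}/2$;*

*c) $\sum_I\langle u,B_Iy\rangle^2\leqslant e^32^{-q}\|u\|^2\|y\|^2$ for all vectors $u,y$.*

*Proof.* a) Each $B_I$ has at most one non-zero entry in every row and column, so both sums are diagonal. Their entries are at most 11 by the definition of a light set.

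b) There are $q^q2^{q^2-q}=D2^{q^2}$ pairs $(I,J)$ with $I\subseteq J$. Choose one uniformly. The numbers of points of $J$ in the rows are independent and have mean $(q+1)/2$. Their product is the number of transversals in $J$, and its mean is $((q+1)/2)^q\leqslant eD$. By Markov's inequality, $J$ fails to be light with probability at most $e/11<1/4$.

The set $Q\setminus(J\setminus I)$ has the same law as $J$. So at least half of the pairs give a non-zero entry.

c) For $1\leqslant i\leqslant q$ let $T_i$ act on the space with orthonormal basis $e_J$, $J\subseteq\{1,\dots,q\}$, by $T_ie_J=e_{J\cup\{i\}}$ for $i\notin J$ and $T_ie_J=0$ otherwise. Put $\beta=\sqrt{q+3}/2$. We first show that

$$\sum_J\sum_{i\notin J}x_i\,u_{J\cup\{i\}}\,y_J\leqslant\beta\|x\|\|u\|\|y\|\tag{2}$$

for non-negative numbers $x_i,u_J,y_J$. By continuity we may take all $x_i>0$. Write $x(J)=\sum_{i\in J}x_i$. For $i\notin J$,

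$$\sqrt{x(J\cup\{i\})\,x(J^c)}\leqslant\tfrac12\Big(x_i+\sum_{j=1}^qx_j\Big)\leqslant\beta\|x\|.$$

So the left side of (2) is at most

$$\beta\|x\|\sum_J\sum_{i\notin J}\frac{\sqrt{x_i}\,u_{J\cup\{i\}}}{\sqrt{x(J\cup\{i\})}}\cdot\frac{\sqrt{x_i}\,y_J}{\sqrt{x(J^c)}},$$

and the Cauchy–Schwarz inequality gives (2).

Next, for all real coefficients,

$$\Big\|\sum x_{i_1\dots i_l}T_{i_1}\otimes\dots\otimes T_{i_l}\Big\|\leqslant\beta^l\|x\|.\tag{3}$$

This is the known multiplicativity of the spectral norm of non-negative tensors [14], and it follows by induction on $l$. Test the operator against $u$ and $y$, and split $x,u,y$ into blocks $x_i,u_J,y_J$ according to the first factor. By the induction hypothesis the result is at most $\beta^{l-1}\sum_J\sum_{i\notin J}\|x_i\|\|u_{J\cup\{i\}}\|\|y_J\|$. Now apply (2).

If $I$ has its points in the positions $i_1,\dots,i_q$, then $B_I=D^{-1/2}\Pi(T_{i_1}\otimes\dots\otimes T_{i_q})\Pi'$, where the coordinate projections $\Pi,\Pi'$ do not depend on $I$. Also

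$$\beta^{2q}/D=2^{-q}(1+3/q)^q\leqslant e^32^{-q}.$$

Applying (3) with $x_I=\langle u,B_Iy\rangle$ gives c). □

**Lemma 5.** *Let $m=208q$. There are random vectors $X_I\in\{-1,1\}^m$ such that the $m2^{q^2}\times2^{q^2}$ matrix*

$$A=104^{-1/2}\sum_IB_I\otimes X_I$$

*has the following properties:*

*a) $\|A\|_{HS}^2$ is non-random and is at least $q2^{q^2}$;*

*b) $\|A\|\leqslant q^2$;*

*c) $\mathrm E\|A^Tu\|^{2r}\leqslant\|u\|^{2r}$ for all $u$, where $r=2^q$.*

*Proof.* The matrices $B_I$ have disjoint supports. So a) follows from Lemma 4 b) for every choice of signs.

First let all the coordinates $X_{I,i}$ be independent symmetric signs. By Lemma 4 a), Lemma 2 applies with $v=11m/104=22q$. Since $q\geqslant50$,

$$P\{\|A\|\geqslant q^2\}\leqslant(m+1)2^{q^2}e^{-q^3/44}\leqslant1/2.$$

Write $u=(u_1,\dots,u_m)$, so that $A^Tu=104^{-1/2}\sum_{I,i}X_{I,i}B_I^Tu_i$. Lemma 1 and Lemma 4 a), c) give

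$$(\mathrm E\|A^Tu\|^{2r})^{1/r}\leqslant\frac{11+2e^3}{104}\|u\|^2\leqslant\tfrac12\|u\|^2.$$

Now condition the signs on the event $\|A\|\leqslant q^2$. This at most doubles the expectation, so b) and c) hold for the conditional law. □

**Theorem 1.** *There is an absolute constant $C_0\geqslant1$ with the following property. For integers $q\geqslant50$ and $d\geqslant1$ put*

$$N=dq^2,\qquad k=(N+1)2^N,\qquad h=\frac{kq^d}{4(N+1)},\qquad r=2^q.$$

*There is a symmetric random vector $Z$ in some $\mathbb R^{n_0}$ such that:*

*a) $Z=v_1+\dots+v_k$, where the random vector $v_\rho$ takes $M_\rho$ values and*

$$n_0+\sum_\rho M_\rho\leqslant\exp\{C_0dq^2\log q\};$$

*b) if $Z'$ is an independent copy of $Z$, then $P\{\|Z\|^2\geqslant h,\ \|Z-Z'\|^2\geqslant4h\}\geqslant0.9$;*

*c) for every unit vector $u$, $\mathrm E\langle u,Z\rangle^2\leqslant1$ and $\mathrm E\langle u,Z\rangle^{2r}\leqslant r^r$;*

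*d) for every unit vector $u$ and all λ, $\mathrm Ee^{\lambda\langle u,Z\rangle}\leqslant\exp\{q^{4d}\lambda^2/2\}$. If $q^{4d}\leqslant2^{q/2}$ and $|\lambda|\leqslant2^{q/4}$, then also $\mathrm Ee^{\lambda\langle u,Z\rangle}\leqslant\exp\{3\lambda^2/2\}$.*

*Proof.* Let $A_1,\dots,A_d$ be independent copies of the matrix from Lemma 5, built on disjoint copies of $Q$ from sign vectors $X^1_I,\dots,X^d_I$. The union of these copies has $N$ points. Let ξ be a vector of independent symmetric signs indexed by the subsets of this union, and independent of the matrices. Put

$$\mathbf A=A_1\otimes\dots\otimes A_d,\qquad Z=\mathbf A\xi,\qquad n_0=2^Nm^d.$$

a) Call a subset of the union light, or a transversal, if each of its $d$ parts is so. For a transversal $I=(I_1,\dots,I_d)$ put $X_I=X^1_{I_1}\otimes\dots\otimes X^d_{I_d}$. Let $\xi'_{J'}$ equal $\xi_{J'}$ if the complement of $J'$ is light, and zero otherwise. The block $Z_J\in(\mathbb R^m)^{\otimes d}$ of $Z$ vanishes unless $J$ is light. For light $J$,

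$$Z_J=(104D)^{-d/2}\sum_{I\subseteq J}\xi'_{J\setminus I}X_I.$$

Following [11], define for a subset $H$ and $0\leqslant j\leqslant N$

$$\hat\xi_j(H)=\sum_{J'\subseteq H,\ |J'|=j}\xi'_{J'},\qquad\hat X(H)=\sum_{I\subseteq H}X_I.$$

By inclusion and exclusion,

$$\sum_{H\subseteq J}(-1)^{|J\setminus H|}\hat\xi_j(H)\hat X(H)=\sum_{J'\cup I=J,\ |J'|=j}\xi'_{J'}X_I.$$

Every transversal has $dq$ points. If $|J|=j+dq$, the unions on the right are therefore disjoint. Hence

$$Z=\sum_{j=0}^N\sum_H\hat\xi_j(H)\,\mu_{j,H}\otimes\hat X(H).\tag{4}$$

Here $\mu_{j,H}$ is a non-random vector. Its $J$-th coordinate is $(104D)^{-d/2}(-1)^{|J\setminus H|}$ if $J$ is light, $J\supseteq H$ and $|J|=j+dq$, and is zero otherwise.

The sum (4) has $k$ terms. The number $\hat\xi_j(H)$ is an integer of modulus at most $2^N$. The vector $\hat X(H)$ factors as

$$\hat X(H)=\bigotimes_{l=1}^d\ \sum_{I_l\subseteq H_l}X^l_{I_l},$$

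and each factor has $m$ integer coordinates of modulus at most $q^q$. Thus each term of (4) takes at most $(2^{N+1}+1)(2q^q+1)^{md}$ values. Since $m=208q$, this proves a).

c) Put $Y=\|\mathbf A^Tu\|^2$. Lemma 5 b) gives $Y\leqslant q^{4d}$. For a fixed vector $w=\sum_jw_j\otimes e_j$ we have $\|(A_1^T\otimes\mathrm{Id})w\|^2=\sum_j\|A_1^Tw_j\|^2$. By Minkowski's inequality and Lemma 5 c), the $L^r$-norm of this variable is at most $\|w\|^2$. Applying this to one factor at a time, conditionally on the others, we get

$$\mathrm EY^r\leqslant1.\tag{5}$$

Given $\mathbf A$, the variable $\langle u,Z\rangle=\langle\mathbf A^Tu,\xi\rangle$ is a weighted sum of independent signs with variance $Y$. Its conditional moment of order $2r$ is at most $(2r-1)!!\,Y^r\leqslant r^rY^r$. Together with (5) this gives c).

d) In the same way, $\mathrm Ee^{\lambda\langle u,Z\rangle}\leqslant\mathrm Ee^{\lambda^2Y/2}$, which gives the first bound.

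For the second, put $t=2^{q/2}$. Then $tY\leqslant r$, and $P\{Y>e\}\leqslant e^{-r}$ by (5). Therefore

$$\mathrm Ee^{tY}\leqslant e^{et}+1\leqslant e^{3t}.$$

Since $\lambda^2/2\leqslant t$, Jensen's inequality gives $\mathrm Ee^{\lambda^2Y/2}\leqslant e^{3\lambda^2/2}$.

b) The number $h_1=\|\mathbf A\|_{HS}^2$ is non-random, and $h_1\geqslant q^d2^N=4h$. Given $\mathbf A$, the variable $\|Z\|^2$ has mean $h_1$ and variance at most $2\|\mathbf A^T\mathbf A\|_{HS}^2\leqslant2q^{4d}h_1$. So

$$P\{\|Z\|^2<3h_1/4\}\leqslant32(q^32^{-q^2})^d<0.01.$$

By c), $\mathrm E\langle Z,Z'\rangle^2\leqslant h_1$, and so $P\{\langle Z,Z'\rangle>h_1/4\}\leqslant16/h_1<0.01$. With probability at least $0.97$ we thus have $\|Z\|^2\geqslant3h_1/4$ and $\|Z-Z'\|^2\geqslant h_1$. □

For $0<\varepsilon<1$ call a basis *ε-orthonormal* if its matrix is within ε of an orthogonal matrix in the operator norm.

**Lemma 6.** *Let $Z$ be as in Theorem 1 and let $n\geqslant\exp\{C_0dq^2\log q\}$. Place $Z$ in the last $n_0$ coordinates of $\mathbb R^n$.*

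*a) There are two orthonormal bases of $\mathbb R^n$ such that every value of $Z$ is within distance 1 of a linear combination of at most $2k$ vectors from their union.*

*b) For every $0<\varepsilon<1$ there are a vector $s_0$ and a library of ε-orthonormal bases, with at most $2n$ distinct vectors, such that for every value $x$ of $Z$ the vector $s_0+x$ is a linear combination of $k$ vectors from one basis.*

*Proof.* Put $M_0=\sum M_\rho$, so that $k\leqslant M_0\leqslant n-n_0$.

a) Let $V$ be the $n\times n$ matrix whose first $M_0$ columns list the values of $v_1,\dots,v_k$ and whose other columns are zero. Every value of $Z$ equals $Vc$, where $c$ has $k$ non-zero coordinates, all among the first $M_0$. Note that $V^Tc=0$.

The matrix $O_\eta=\exp\{\eta(V-V^T)\}$ is orthogonal, and $(O_\eta c-c)/\eta\to Vc$ as $\eta\to0$. Since $Z$ has finitely many values, the standard basis and the columns of $O_\eta$ have the required property for small η.

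b) For each value of $(v_1,\dots,v_k)$ take the basis

$$e_1+\eta v_1,\ \dots,\ e_k+\eta v_k,\ e_{k+1},\ \dots,\ e_n.$$

For small $\eta>0$ all these bases are ε-orthonormal. Together they contain at most $M_0+n$ vectors. With $s_0=\eta^{-1}(e_1+\dots+e_k)$ we have $s_0+Z=\eta^{-1}\sum_{\rho\leqslant k}(e_\rho+\eta v_\rho)$. □

We now turn to estimation. The data are $y=s+z$, where $s$ is deterministic and $\tau_\varphi(z)\leqslant\tau$. The ideal risks for a dictionary $\mathcal D$ and for a library $\mathcal L$ are

$$\mathcal R(s,\mathcal D)=\min_{S\subseteq\mathcal D}\big(\|s-P_Ss\|^2+\tau^2|S|\big),\qquad\mathcal R^*(s,\mathcal L)=\min_{\mathcal B\in\mathcal L}\sum_i\min(s_i^2[\mathcal B],\tau^2),$$

where $s_i[\mathcal B]$ are the coordinates of $s$ in the basis $\mathcal B$.

Suppose that the bases of $\mathcal L$ are ε-orthonormal and that $\mathcal D$ is the set of their vectors. Keeping the coordinates that exceed τ in modulus shows that

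$$\mathcal R(s,\mathcal D)\leqslant4\mathcal R^*(s,\mathcal L).\tag{6}$$

**Theorem 2.** *Let the N-function φ satisfy Condition H, and put $\tau=\max(1,\sqrt{2/\omega_0})$. With $c_0=C_0^{-1/3}/10$, define*

$$x_n=\exp\{c_0(\log n)^{1/3}\},\qquad G_n=\min(\omega(x_n),x_n)^{1/10}.$$

*Suppose that $n$ is large enough, depending on φ, and that $G_n\geqslant\log n$. Then there is a symmetric noise vector $z$ in $\mathbb R^n$, with identity covariance and $\tau_\varphi(z)\leqslant\tau$, for which the following holds.*

*a) There is a union $\mathcal D$ of two orthonormal bases such that for every estimator $\hat s$ some signal $s$ satisfies*

$$P\big\{\|\hat s-s\|^2>G_n(\tau^2+\mathcal R(s,\mathcal D))\big\}\geqslant0.45.$$

*b) For every $0<\varepsilon<1$ there is a library $\mathcal L$ of ε-orthonormal bases, with at most $2n$ distinct vectors, for which the same is true with $\mathcal R^*(s,\mathcal L)$ in place of $\mathcal R(s,\mathcal D)$.*

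*The estimator may depend on the law of $z$ and on the dictionary or library.*

*Proof.* Put $q=\lfloor(C_0^{-1}\log n)^{1/3}\rfloor$. For large $n$ we have $q\geqslant50$ and $x_n\leqslant2^{q/4}$. Let $d$ be the largest integer with $q^{4d}\leqslant G_n^{10}$. Since $q^4\leqslant(\log n)^{4/3}\leqslant G_n^{4/3}$, we have $d\geqslant1$. Also

$$q^{4d}\leqslant\min(\omega(x_n),2^{q/4}),\qquad q^d>G_n^{5/2}/q.\tag{7}$$

In particular $d\log q\leqslant q$. So Lemma 6 applies, and $N+1\leqslant2q^3$.

Let $Z,Z'$ be independent copies of the vector from Theorem 1, placed in $\mathbb R^n$. Let $g'$ be an independent centered Gaussian vector with covariance $\mathrm{Id}-\mathrm EZZ^T$, which is positive semidefinite by Theorem 1 c). The noise

$$z=Z'+g'$$

is symmetric and has identity covariance.

Let $u$ be a unit vector. For $|\lambda|\leqslant x_n$, Theorem 1 d) gives

$$\log\mathrm Ee^{\lambda\langle u,z\rangle}\leqslant2\lambda^2\leqslant\omega_0\tau^2\lambda^2\leqslant\varphi(\tau\lambda).$$

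For $|\lambda|>x_n$, Theorem 1 d) and (7) give

$$\log\mathrm Ee^{\lambda\langle u,z\rangle}\leqslant q^{4d}\lambda^2\leqslant\omega(x_n)\lambda^2\leqslant\varphi(\tau\lambda).$$

Thus $\tau_\varphi(z)\leqslant\tau$.

Take the dictionary or the library from Lemma 6, and put $s_0=0$ in case a). For every value $x$ of $Z$, the signal $s_0+x$ has ideal risk at most $1+2k\tau^2$. So $\tau^2$ plus the ideal risk is at most $4k\tau^2$.

We now exchange the roles of signal and noise, a device known from the theory of arbitrarily varying channels [15]. Consider the random signal $s_0+Z$. The observation $y=s_0+Z+Z'+g'$ does not change when $Z$ and $Z'$ are exchanged. Hence the events

$$\|\hat s(y)-s_0-Z\|^2\geqslant h\qquad\text{and}\qquad\|\hat s(y)-s_0-Z'\|^2\geqslant h$$

have the same probability. At least one of them occurs whenever $\|Z-Z'\|^2\geqslant4h$, so this probability is at least $0.45$. Conditioning on $Z$, we find a deterministic signal $s=s_0+x$ with $P\{\|\hat s-s\|^2\geqslant h\}\geqslant0.45$.

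Finally, by (7),

$$\frac h{4k\tau^2}=\frac{q^d}{16\tau^2(N+1)}\geqslant\frac{G_n^{5/2}}{32\tau^2q^4}\geqslant\frac{G_n^{7/6}}{32\tau^2}.$$

This exceeds $G_n$ for large $n$, because $G_n\geqslant\log n$. □

Say that a class of dictionaries *admits ideal de-noising for* φ if there are constants $C,B$ with the following property. For every member with $M\geqslant2$ vectors, every $\tau>0$ and every noise law with $\tau_\varphi(z)\leqslant\tau$, there is an estimator which, for each signal, satisfies (1) with probability at least $3/4$. For a class of libraries we use $\mathcal R^*$ in (1), and $M$ is the number of distinct vectors.

**Theorem 3.** *Let the N-function φ satisfy Condition H and let $0<\varepsilon<1$. The following statements are equivalent:*

*a) the class of all dictionaries admits ideal de-noising for φ;*

*b) the class of unions of two orthonormal bases admits ideal de-noising for φ;*

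*c) the class of libraries of ε-orthonormal bases admits ideal de-noising for φ;*

*d) $\varphi(x)=O(x^2\log^bx)$ as $x\to\infty$, for some $b\geqslant0$.*

*If d) holds, one may take $B=b+1$ and an estimator that depends on the noise law only through φ and τ.*

*Proof.* Clearly a) implies b), and by (6) it implies c).

Suppose that b) or c) holds. We may assume that $C,B\geqslant1$. By Theorem 2, $G_n\leqslant C(\log2n)^B$ for all large $n$. Since $x_n$ grows faster than any power of $\log n$, it follows that

$$\omega(x_n)=O\big((\log n)^{10B}\big)=O\big((\log x_n)^{30B}\big).$$

The function ω is monotone and $x_{n+1}/x_n\to1$, so d) follows.

To deduce a) from d) we use the argument of [1]. Put

$$\ell=\log(20M^2),\qquad\bar\omega=\max(1,\omega(2M)),\qquad\Lambda=16\bar\omega\ell.$$

For $1\leqslant j\leqslant M$ let $\lambda=\tau^{-1}\sqrt{j\ell/\bar\omega}$. Then $\tau\lambda\leqslant2M$, so $\varphi(\tau\lambda)\leqslant j\ell$. For a unit vector $u$, the exponential Markov inequality gives

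$$P\{\langle u,z\rangle>2\tau\sqrt{\bar\omega j\ell}\}\leqslant e^{-j\ell}.$$

The unit sphere of the span of $j$ vectors has a $1/2$-net of at most $5^j$ points. Therefore, with probability at least $1-\sum_{j\geqslant1}(5M)^je^{-j\ell}\geqslant1-1/(3M)$,

$$\|P_Sz\|^2\leqslant\Lambda\tau^2|S|\qquad\text{for all }S\subseteq\mathcal D.\tag{8}$$

Let $\hat S$ minimize $\|y-P_Sy\|^2+4\Lambda\tau^2|S|$, and put $\hat s=P_{\hat S}y$. For any $S$ and $s^0=P_Ss$,

$$\|\hat s-s\|^2+4\Lambda\tau^2|\hat S|\leqslant\|s^0-s\|^2+4\Lambda\tau^2|S|+2\langle z,\hat s-s^0\rangle.$$

The last term is at most $4\|P_{S\cup\hat S}z\|^2+\frac12\|\hat s-s\|^2+\frac12\|s^0-s\|^2$. On the event (8) we obtain $\|\hat s-s\|^2\leqslant3\|s^0-s\|^2+16\Lambda\tau^2|S|$, and hence

$$\|\hat s-s\|^2\leqslant16\Lambda\,\mathcal R(s,\mathcal D).\tag{9}$$

Under d), $\Lambda=O(\log^{b+1}M)$. □

The last theorem concerns Gaussian noise. There the vector $Z$ serves as the signal.

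**Lemma 7.** *Let $r\geqslant1$, and let $U$ be a random vector with finitely many values such that $\mathrm E|\langle u,U\rangle|^{2r}\leqslant\|u\|^{2r}$ for all $u$ and $P\{\|U\|^2\geqslant h_0\}>1/2$. Let $W$ have $L$ columns, and let $y=s+g$ with $g$ standard Gaussian. Suppose that $R\geqslant1$ and that $\mathrm E\|\hat s_W-s\|^2\leqslant R$ whenever $s$ is a scalar multiple of a value of $U$. Then*

$$R\geqslant\frac{h_0}{40\,(4L)^{1/r}\log^2(4L)}.$$

*Proof.* Write $\hat s=\hat s_W$ and $\ell=\log(4L)$.

We first control the long columns of $W$, using a regularized form of the optimal design argument of [16]. Choose Σ in the convex hull of the matrices $w_jw_j^T$ so as to maximize $\det(\mathrm{Id}+R\Sigma)$. Put $T=(\mathrm{Id}+R\Sigma)^{-1}$, a symmetric matrix with eigenvalues in $(0,1]$. Differentiating the logarithm of the determinant in the direction $w_jw_j^T-\Sigma$ gives

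$$\langle w_j,Tw_j\rangle\leqslant\operatorname{tr}(T\Sigma)=R^{-1}\operatorname{tr}(\mathrm{Id}-T).$$

On the polyhedron of Lemma 3 we have $\langle x,\Sigma x\rangle\leqslant1$. For $s=0$ this implies

$$\|\hat s\|^2\geqslant\min_{x\in\mathbb R^n}\big(\|g-x\|^2+R\langle x,\Sigma x\rangle\big)-R=\langle g,(\mathrm{Id}-T)g\rangle-R.$$

Taking expectations, we obtain

$$\operatorname{tr}(\mathrm{Id}-T)\leqslant2R,\qquad\|Tw_j\|^2\leqslant\langle w_j,Tw_j\rangle\leqslant2.\tag{10}$$

Next let $s$ be any signal with risk at most $R$. Let $F$ be as in Lemma 3, and put $\nu=\mathrm E\dim F$ and $F'=F+\mathbb Rs$. At most $L^j/j!$ subspaces of dimension $j$ are spanned by columns of $W$. Since $\mathrm Ee^{\chi_j^2/4}=2^{j/2}$,

$$\mathrm E\exp\big\{\tfrac14\|P_{F'}g\|^2-\ell\dim F\big\}\leqslant\sum_{j\geqslant0}\frac{L^j}{j!}2^{(j+1)/2}e^{-j\ell}\leqslant4\leqslant e^\ell.$$

By Jensen's inequality, $\mathrm E\|P_{F'}g\|^2\leqslant4\ell(\nu+1)$. As $\hat s-s\in F'$, Lemma 3 yields

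$$\nu=\mathrm E\langle\hat s-s,P_{F'}g\rangle\leqslant\sqrt{4R\ell(\nu+1)}.$$

Hence $\nu\leqslant4R\ell+1\leqslant5R\ell$. Using Lemma 3 again,

$$\mathrm E\|\hat\theta\|_1=\mathrm E\langle\hat s,s-\hat s\rangle+\nu\leqslant\tfrac14\|s\|^2+5R\ell.\tag{11}$$

By (10) and Markov's inequality, each of the bounds

$$\max_j|\langle Tw_j,U\rangle|\leqslant\sqrt2\,(4L)^{1/(2r)},\qquad\langle U,(\mathrm{Id}-T)U\rangle\leqslant8R$$

fails with probability at most $1/4$. So some value $x$ of $U$ satisfies both and has $\|x\|^2\geqslant h_0$. Put

$$s=\frac{x}{\sqrt2\,\ell\,(4L)^{1/(2r)}}.$$

Then $|\langle w_j,Ts\rangle|\leqslant1/\ell$ for all $j$, and (11) gives

$$\mathrm E\langle\hat s,Ts\rangle\leqslant\tfrac14\|s\|^2+5R.$$

On the other hand $\langle s,Ts\rangle\geqslant\|s\|^2-4R$, and so

$$\mathrm E\langle\hat s,Ts\rangle\geqslant\|s\|^2-4R-\sqrt R\,\|s\|\geqslant\tfrac34\|s\|^2-5R.$$

Thus $\|s\|^2\leqslant20R$, which is the assertion. □

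**Theorem 4.** *For every $a\geqslant1$ there is $\delta>0$ such that the following holds for all sufficiently large $n$. There are a union $\mathcal D$ of two orthonormal bases of $\mathbb R^n$ and an integer $K\geqslant1$ such that, for every non-random matrix $W$ with at most $n^a$ columns, some linear combination $s$ of at most $K$ vectors from $\mathcal D$ satisfies*

$$\mathrm E\|\hat s_W-s\|^2>Kn^\delta$$

*in standard Gaussian noise. The matrix $W$ may depend on $\mathcal D$ and $K$.*

*Proof.* Fix $q\geqslant50$ with $a2^{-q}\leqslant1/(4C_0q^2)$, and put $\delta=1/(2C_0q^2)$. Let $d$ be the largest integer with $\exp\{C_0dq^2\log q\}\leqslant n$. For large $n$ we have $d\geqslant1$, $q^{d+1}>n^{2\delta}$ and $N\leqslant\log n$.

Take $\mathcal D$ from Lemma 6 a) and put $K=2k$. Let $\tilde Z$ be the approximation of $Z$ given by that lemma, so that $\|\tilde Z-Z\|\leqslant1$. By Theorem 1 b), c), the vector $U=\tilde Z/(2\sqrt r)$ satisfies the hypotheses of Lemma 7 with $r=2^q$ and $h_0=h/(16r)$. Its values are combinations of at most $K$ vectors from $\mathcal D$.

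If the assertion failed for some $W$, Lemma 7 would apply with $R=Kn^\delta$. Since $(4L)^{1/r}\leqslant4n^{\delta/2}$, it would give

$$Kn^\delta\geqslant c_a\,K\,\frac{n^{3\delta/2}}{\log^3n},$$

where $c_a>0$ depends only on $a$. This is false for large $n$. □

**Remark 2.** On the same signals, least squares with a penalty on the number of terms has risk $O(K\log n)$, see [5]. So the loss in Theorem 4 is due to the $\ell_1$ relaxation, and no choice of polynomially many vectors removes it.

**Example 2.** Let $\varphi=\varphi_p$ with $p>2$, and let $\alpha=p/(p-1)$. For a single orthonormal basis $\{e_i\}$ we have $\|P_Sz\|^2\leqslant|S|\max_i\langle e_i,z\rangle^2$. By Example 1, the bounds (8) and (9) then hold with high probability for Λ of order $(\log n)^{2/\alpha}$.

For two bases the situation is different. Here $\omega(x)=x^{p-2}/p$ for $x\geqslant1$, and Theorem 2 shows that every estimator can lose the factor

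$$\exp\{c_p(\log n)^{1/3}\},\qquad c_p>0.$$

The proofs in [1] and [3] rest on bounds for the projections of the noise on the spans of arbitrary subsets of the library, as in (8). Since (8) implies (9), the bound (8) cannot hold with high probability in this class of noise with Λ a power of $\log n$, even for a library of two exactly orthonormal bases.

**Example 3.** Let $\varphi(x)=x^2\log^b(e+|x|)$ with $b\geqslant0$. By Theorem 3, a factor of order $(\log M)^{b+1}$ is attainable in every dictionary. If $b>30$, Theorem 2 shows that the exponent cannot be lower than $b/30$. So the best exponent grows linearly in $b$, although the tails differ from Gaussian tails only by a logarithm in the exponent.

## 3 Conclusions

Under Condition H, bounds on the one-dimensional projections of the noise give ideal de-noising in all dictionaries exactly when φ is quadratic up to a power of the logarithm. Weibull-type tails of index $1<\alpha<2$ lie outside this range, and the obstruction applies to all estimators. A polylogarithmic oracle inequality for such tails must therefore use either more about the joint law of the noise or more about the geometry of the dictionary. The same construction separates subset selection from every fixed Lasso of polynomial size in Gaussian noise.

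These are worst-case results: the dictionaries are badly conditioned, and the constants have not been optimized. They do not concern non-Gaussian noise with independent coordinates, and Theorem 4 does not cover tuning from the data.

Two questions remain open. For $\varphi_p$ the optimal factor lies between $\exp\{c_p(\log M)^{1/3}\}$ and a power of $M$, and we have not found its order. Also, Theorem 2 b) holds for every $\varepsilon>0$, but its proof does not reach $\varepsilon=0$, that is, the best-basis oracle in a library of exactly orthonormal bases.
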